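# Removing the Class-Level Error Floor of Error-Correcting Output Codes: the Reliability Function over All Codes and Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

In Error-Correcting Output Coding (ECOC), binary classifiers that share a category can also share its noise. Kumoi et al. (2026) proved that under such class-level log-odds noise the product decoder has an error floor on every code word table. We ask whether this floor belongs to the classifiers or to the decoder. The answer depends on the posterior mass outside the three most probable categories. If that mass is negligible, no decoder avoids the floor. If it is bounded away from zero, a contrast between columns of two weights cancels the class-level noise and preserves the Bayes decision. The excess error rate then decays exponentially in the number $N$ of classifiers, and $N=O(\log M)$ suffices for $M$ categories. We determine the exact exponent, optimized over all tables and all decoders, when $\ln M=o(N)$ and $\ln N=o(M)$. The formula holds for every limiting posterior whose two largest entries are distinct and positive, and it does not depend on the strength of the class-level noise once that noise is present. The same proof gives the optimal exponent under independent noise.

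## 1 Introduction

ECOC assigns a binary code word to each of $M$ categories, trains one binary classifier per column, and decodes the category from their outputs (Dietterich and Bakiri, 1995). Redundancy helps when the classifiers err independently, but classifiers trained on the same categories need not do so.

Kumoi et al. (2026) analyzed this effect with Gaussian noise in the log-odds. For independent noise they found the error exponent of $n$-vs-rest ($n$vR) codes. When each category adds its own noise term to every classifier containing it, they showed that the excess error rate over the Bayes (MAP) classifier stays bounded away from zero on every table. Both results concern the product decoder. They leave open whether class-level noise destroys the information about the MAP category or only hides it from that decoder.

This paper settles that question and determines how much information survives. Our contributions are the following.

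(i) We show that the difference between the normalized scores of two $n$vR codes is free of class-level noise and still identifies the MAP category. A concatenated construction removes the floor with $O(\log M)$ classifiers (Section 4).

(ii) We give a lower bound for every table and decoder. It shows that the floor is unavoidable for posteriors concentrated on three categories (Section 5).

(iii) We attain the exponent of this lower bound, which determines the reliability function over all codes and decoders (Section 6).

(iv) We determine which standard tables allow the floor to be removed (Section 7).

**Related work.** The closest work is Kumoi et al. (2026), whose noise model we adopt. Our function $D$ is minus the logarithm of their pair ratio $\eta$. They use its extreme values, whereas we use its curvature as the signal. Kumoi (2026) showed, using the power series of $\operatorname{artanh}$, that noiseless product decoding is MAP-consistent exactly on unions of $n$vR codes. The exponential bounds surveyed by Kumoi et al. (2026), for random tables and for Hamming decoding, also fix the decoder. Decoders that fit the whole posterior are well known (Huang et al., 2006), but we know of no exponent for them under this noise.

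Hashing categories into buckets with $O(\log M)$ hash functions is the idea behind MACH (Huang et al., 2018), and placing a code on the buckets is concatenation (Forney, 1966). Our lower bound uses the averaging of Plotkin (1960). The proof of tightness combines an elementary correlation inequality of Griffiths type (Griffiths, 1967; Kelly and Sherman, 1968) with the transposition argument of Hollander et al. (1977).

## 2 Problem Setting

### 2.1 Code word tables and noise model

Let $\mathcal C=\{1,\dots,M\}$ with $M\ge4$. A code word table is a binary matrix $W=(w_{ij})$ with $M$ distinct rows, no constant column, and no two equal or complementary columns. We identify column $j$ with $A_j=\{i:w_{ij}=1\}$. The additional convention $|A_j|\le M/2$ does not affect our results (Remark 1 in Appendix A). For $n<M/2$, the $n$vR code consists of all $n$-subsets of $\mathcal C$.

Write $x(A)=\sum_{i\in A}x_i$ and $\ell(x)=\ln\frac{x}{1-x}$. At a posterior $\theta$ with positive entries, classifier $j$ outputs the log-odds

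$$y(A_j)=\ell(\theta(A_j))+\chi(A_j)+z+\xi_j. \tag{1}$$

The variables $\xi_j\sim\mathcal N(0,\sigma_0^2)$, $\chi_i\sim\mathcal N(0,\sigma_c^2)$ and $z\sim\mathcal N(0,\sigma_z^2)$ are independent, and $\sigma_0>0$. This is the model of Theorem 2(2) of Kumoi et al. (2026). *Class-level noise* means $\sigma_c>0$.

### 2.2 Decoders and the excess error rate

A decoder is any function $\hat\imath$ of the outputs, possibly randomized. Its excess error rate is $\Delta(\theta)=\max_i\theta_i-\mathbb E\,\theta_{\hat\imath}$.

In the analysis we number the categories so that $\theta_1>\theta_2\ge\dots\ge\theta_M$. The decoder does not know this numbering. With $\lambda=\theta_1-\theta_2$,

$$\lambda\,P(\hat\imath\ne1)\le\Delta(\theta)\le P(\hat\imath\ne1).$$

Since a constant decoder is perfect for one labeling, we judge a scheme by its worst labeling.

**Definition 1 (Optimal excess error rate).** Let

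$$\Delta^*(\theta,N)=\inf_{W,\hat\imath}\ \max_\pi\ \Delta(\pi\theta),$$

where $W$ has at most $N$ columns and $\pi\theta$ ranges over the permutations of $\theta$.

## 3 The Pairwise Signal and the Target Exponent

### 3.1 Curvature of the pairwise signal

Put $r=1-\theta_1-\theta_2$, and define

$$D(\alpha)=\ell(\theta_1+\alpha)-\ell(\theta_2+\alpha)\quad(0\le\alpha\le r),\qquad \Psi=r^2-\sum_{i\ge3}\theta_i^2,\qquad \Lambda=\lambda\Psi .$$

For $B\subseteq\{3,\dots,M\}$,

$$y(B\cup\{1\})-y(B\cup\{2\})=D(\theta(B))+(\chi_1-\chi_2)+\text{independent noise}. \tag{2}$$

On an $n$vR code the product decoder averages (2) over $B$, so $\chi_1-\chi_2$ remains. That term does not depend on $B$, however, while the signal does.

**Lemma 1 (Curvature).** We have $D(r-\alpha)=D(\alpha)$ and $32\lambda\le D''\le4\lambda/\theta_2^3$. For every $B\subseteq\{3,\dots,M\}$,

$$0\le D(0)-D(\theta(B))\le\Lambda/\theta_2^3. \tag{3}$$

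*Proof.* The symmetry follows from $\ell(1-x)=-\ell(x)$. Next, $D''(\alpha)=\int_{\theta_2}^{\theta_1}\ell'''(x+\alpha)\,dx$, and $\ell'''(x)=2x^{-3}+2(1-x)^{-3}$ lies in $[32,4/\theta_2^3]$ on $[\theta_2,1-\theta_2]$. Since $D(0)=D(r)$,

$$0\le D(0)-D(\alpha)\le2\lambda\alpha(r-\alpha)/\theta_2^3.$$

For $\alpha=\theta(B)$ we have $2\alpha(r-\alpha)=r^2-\alpha^2-(r-\alpha)^2\le\Psi$. ∎

**Lemma 2 (Sparse columns carry a larger signal).** Let $G(m)$ be the mean of $D(\theta(B))$ over the $m$-subsets $B$ of $\{3,\dots,M\}$. Let $\bar D(p)$ be its mean when each element belongs to $B$ independently with probability $p$. For $1\le n<n'<M/2$,

$$G(n-1)-G(n'-1)\ge16\kappa\Lambda,\qquad \kappa=\frac{(n'-n)(M-n-n')}{(M-2)(M-3)},$$

and for $0\le p\le1$,

$$\bar D(p)-\bar D(1/2)\ge16(1/2-p)^2\Lambda.$$

Both bounds hold, with the same $\Lambda$, when any category $k\ge2$ takes the role of category 2.

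*Proof.* For distinct $i,j\ge3$ outside $B$ and $\alpha=\theta(B)$, Lemma 1 gives

$$D(\alpha+\theta_i+\theta_j)-D(\alpha+\theta_i)-D(\alpha+\theta_j)+D(\alpha)\ge32\lambda\theta_i\theta_j. \tag{4}$$

The sum of $\theta_i\theta_j$ over ordered pairs of distinct $i,j\ge3$ is $\Psi$.

Averaging (4) over $(B,i,j)$ with $|B|=m$ shows that $G(m+2)-2G(m+1)+G(m)\ge32\Lambda/((M-2)(M-3))$. Hence

$$G(m)-\frac{16\Lambda\,(m+1-M/2)^2}{(M-2)(M-3)}$$

is convex. It is symmetric about $m=M/2-1$, so it is nonincreasing up to that point. This gives the first bound.

The derivative $\bar D''(p)$ is the sum over ordered pairs $(i,j)$ of the mean of the left side of (4), with $B$ drawn from the remaining elements. Thus $\bar D''\ge32\Lambda$. Symmetry gives $\bar D'(1/2)=0$, and the second bound follows.

Replacing 2 by $k$ decreases neither $\lambda$ nor $\Psi$. ∎

### 3.2 The goal: an exponent for all codes and decoders

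**Definition 2 (Profile).** A sequence of sorted posteriors $\theta^{(M)}$ has profile $\vartheta$ if $\theta_i^{(M)}\to\vartheta_i$ for each $i\ge1$, and $\vartheta_1>\vartheta_2>0$. Its diffuse mass is $\vartheta_0=1-\sum_{i\ge1}\vartheta_i$.

Since $\theta_i^{(M)}\le1/i$, the convergence also holds in Euclidean norm. We define $\lambda,r,D,\Psi,\Lambda$ for profiles by the same formulas. The family for which Kumoi et al. compute their exponent has $\vartheta_3=0$.

Let $X_3,X_4,\dots$ be independent Bernoulli($p$) variables, and set

$$\alpha_p=p\vartheta_0+\sum_{i\ge3}\vartheta_iX_i,\qquad V(p,c)=p(1-p)\,\mathbb E\big[(D(\alpha_p)-c)^2\big].$$

We will show that the optimal exponent per classifier is

$$E^*(\vartheta)=\frac1{4\sigma_0^2}\ \min_{c\in\mathcal I}\ \max_{0\le p\le1}V(p,c),\qquad \mathcal I=\begin{cases}\{0\},&\sigma_c=0,\\ \mathbb R,&\sigma_c>0.\end{cases} \tag{5}$$

Thus class-level noise of any strength has the same effect: it allows a constant to be subtracted from the pairwise signal.

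## 4 Upper Bound: Sufficiency of Two Column Weights

**Strategy.** We subtract averages of (2) taken at two column weights, which cancels $\chi$ and leaves the signal of Lemma 2. We then shorten the table by hashing.

### 4.1 Two $n$vR codes

Let

$$S_i^{(n)}=\binom{M-2}{n-1}^{-1}\sum_{A\ni i,\ |A|=n}y(A).$$

The *contrast decoder* maximizes $S_i^{(n)}-S_i^{(n')}$ over $i$. It uses neither the posterior nor the noise levels.

**Proposition 1 (Contrast decoding).** On the union of the $n$vR and $n'$vR codes, $1\le n<n'<M/2$, the contrast decoder satisfies

$$\Delta(\theta)\le(M-1)\exp\left(-\frac{32\kappa^2\Lambda^2}{\sigma_0^2}\binom{M-2}{n-1}\right).$$

*Proof.* The difference $S_1^{(n)}-S_k^{(n)}$ is the average of (2), with $k$ in place of 2, over $|B|=n-1$. It contains $\chi_1-\chi_k$ with coefficient one, so this term cancels in the contrast. What remains is Gaussian, with mean at least $16\kappa\Lambda$ and variance at most $4\sigma_0^2/\binom{M-2}{n-1}$. Apply the Chernoff and union bounds. ∎

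### 4.2 Concatenated tables of logarithmic length

Let $\nu$ be a distribution with rational masses on finitely many rational points of $(0,1)$. Draw $p\sim\nu$ and, given $p$, independent Bernoulli($p$) bits $X_1,\dots,X_q$. This describes a random column on $q$ *buckets*.

For functions of $(p,X)$ write $\langle f,g\rangle=\mathbb E[fg]$. If $\sigma_c>0$, let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{span}\{1,X_1,\dots,X_q\}$. If $\sigma_c=0$, let $\Pi$ be the identity. In both cases $\Pi$ commutes with permutations of the buckets.

For a positive probability vector $\omega$ on the buckets, put $F_\omega=\ell(\sum_a\omega_aX_a)$, with the value $0$ when all $X_a$ are equal. All tuples below have distinct entries.

**Definition 3 (Tests and images).** A *test family of order $K$* assigns a unit-norm function $v_{\mathbf{ab}}=-v_{\mathbf{ba}}$ to each pair of $K$-tuples of buckets with $a_1\ne b_1$. Each must have the form $\varphi-\varphi\circ\pi$, where $\Pi\varphi=\varphi$ and $\pi$ permutes the buckets.

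We call $\omega$ a *$\gamma$-image of $\theta$ at $\mathbf a$* if $\mathbf a$ extends to an enumeration $a_1,\dots,a_q$ of the buckets such that $(\omega_{a_1},\dots,\omega_{a_q},0,\dots)$ is within Euclidean distance $\gamma$ of $(\theta_1,\theta_2,\dots)$.

**Proposition 2 (Concatenation).** For each $K$ there is a positive sequence $\gamma_q\to0$ with the following property. Fix $q$ with $\gamma=\gamma_q<1/2$, a distribution $\nu$, a test family of order $K$, and $\mu>\gamma$. There is a constant $C$ such that, whenever

$$M\ge C,\qquad C\ln M\le N\le e^{M/C}, \tag{6}$$

one table with at most $N$ columns and one decoder achieve

$$-\frac1N\ln\Delta(\theta)\ge(1-2\gamma)^3\frac{(\mu-\gamma)^2}{2\sigma_0^2}-\gamma$$

under every labeling of every posterior $\theta$ that satisfies

$$\langle F_\omega,v_{\mathbf{ab}}\rangle\ge\mu\quad\text{for all }\mathbf a,\mathbf b\text{ with }a_1\ne b_1\text{ and all $\gamma$-images $\omega$ of $\theta$ at }\mathbf a. \tag{7}$$

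The proof is in Appendix A. Hashing turns the class-level noise into one offset per bucket, and the tests annihilate these offsets.

**Corollary 1 (Uniform upper bound).** For $\Lambda_0,\epsilon>0$ there is $C$ such that, under (6), one table with at most $N$ columns and one decoder achieve

$$\Delta(\theta)\le\exp\left(-N\Big(\frac{\Lambda_0^2}{16\sigma_0^2}-\epsilon\Big)\right)$$

under every labeling of every posterior with $\Lambda(\theta)\ge\Lambda_0$.

*Proof.* Take a rational $p_1$ with $\beta=p_1(1-p_1)$ close to $1/16$. Let $\nu$ put mass $2/3$ on $p_1$ and $1/3$ on $1/2$. Define

$$\psi(p_1)=\frac3{2\beta},\qquad\psi(1/2)=-12,\qquad\varphi_a=(X_a-p)\psi(p).$$

The function $\varphi_a$ is orthogonal to $1$ and to $X_b$ for $b\ne a$. It is orthogonal to $X_a$ because $\mathbb E[p(1-p)\psi(p)]=0$. Also $\|\varphi_a-\varphi_b\|^2=3/\beta+24$. Normalizing $\varphi_a-\varphi_b$ gives a test family $v_{ab}$ of order one.

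Let $\omega$ be a $\gamma$-image of $\theta$ at $a$, where $8\gamma<\Lambda_0$. Since $\lambda\ge\Lambda_0$, its largest entry is $\omega_a$. Sorting does not increase Euclidean distance, so passing from $\theta$ to $\omega$ changes $\lambda$ by at most $2\gamma$ and $\Psi$ by at most $6\gamma$. Hence $\Lambda(\omega)\ge\Lambda_0-8\gamma$.

With $\bar D$ computed for $\omega$ and the pair $(a,b)$, Lemma 2 gives

$$\langle F_\omega,v_{ab}\rangle=\frac{\bar D(p_1)-\bar D(1/2)}{\sqrt{3/\beta+24}}\ge\frac{4-16\beta}{\sqrt{3/\beta+24}}\,(\Lambda_0-8\gamma).$$

The coefficient tends to $1/\sqrt8$ as $\beta\to1/16$. Apply Proposition 2 with $q$ large. ∎

## 5 Lower Bound: Necessity of a Fourth Category

**Strategy.** Any decoder must distinguish $\theta$ from the posterior $\theta'$ with the two largest entries exchanged. We bound the error of this Gaussian test and then average over labelings. Below, $Q$ is the standard normal tail.

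**Lemma 3 (Two-point bound).** For any table and decoder, let

$$\alpha_j=\theta(A_j\setminus\{1,2\}),\qquad d_j=(w_{1j}-w_{2j})D(\alpha_j),\qquad\rho^2=d^\top\Sigma^{-1}d,$$

where $\Sigma=\sigma_0^2I+\sigma_c^2W^\top W+\sigma_z^2\mathbf 1\mathbf 1^\top$. Then $\max\{\Delta(\theta),\Delta(\theta')\}\ge\lambda Q(\rho/2)$. For every $c\in\mathcal I$,

$$\rho^2\le\frac1{\sigma_0^2}\sum_{j:\,w_{1j}\ne w_{2j}}(D(\alpha_j)-c)^2+\frac{2c^2}{\sigma_c^2}, \tag{8}$$

with the last term omitted if $\sigma_c=0$.

*Proof.* The two output laws are Gaussian with covariance $\Sigma$, and their means differ by $d$. By the Neyman–Pearson lemma,

$$P_\theta(\hat\imath\ne1)+P_{\theta'}(\hat\imath=1)\ge2Q(\rho/2).$$

Each of these errors costs at least $\lambda$.

Let $e=e_1-e_2\in\mathbb R^M$, and let $R_c$ be the right side of (8). For every $x$, Cauchy–Schwarz gives

$$x^\top d=x^\top(d-cW^\top e)+c(Wx)^\top e\le\sqrt{R_c}\,\big(\sigma_0^2|x|^2+\sigma_c^2|Wx|^2\big)^{1/2}\le\sqrt{R_c\,x^\top\Sigma x}.$$

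Take $x=\Sigma^{-1}d$. ∎

Taking $c=D(0)$ and using (3) gives the following bound.

**Corollary 2 (A floor for every decoder).** If $\sigma_c>0$, then

$$\Delta^*(\theta,N)\ge\lambda\,Q\left(\frac12\sqrt{\frac{N\Lambda^2}{\theta_2^6\sigma_0^2}+\frac{2D(0)^2}{\sigma_c^2}}\right).$$

**Proposition 3 (Lower bound: exponent).** If $\theta^{(M)}$ has profile $\vartheta$ and $M,N\to\infty$, then

$$\limsup\ -\frac1N\ln\Delta^*(\theta^{(M)},N)\le E^*(\vartheta).$$

*Proof.* Fix a table, take the minimizing $c$ in (5), and label the categories uniformly at random. A column of weight $n$ separates categories 1 and 2 with probability $2n(M-n)/(M(M-1))$. Given that it does, its other elements form a uniform $(n-1)$-subset $B$ of $\{3,\dots,M\}$. For some labeling, the sum in (8) is therefore at most $NU_M$, where

$$U_M=\max_{1\le n<M}\frac{2n(M-n)}{M(M-1)}\,\mathbb E\big[(D^{(M)}(\theta^{(M)}(B))-c)^2\big].$$

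Here $D^{(M)}$ is the function $D$ of $\theta^{(M)}$.

Consider a subsequence on which the maximizing $n/M$ tends to some $p$. For fixed $J$, the indicators that $3,\dots,J$ belong to $B$ converge to independent Bernoulli($p$) variables. The mass of $B$ beyond $J$ has mean tending to $p(1-\sum_{i=1}^J\vartheta_i)$. Its variance is at most $\sum_{i>J}(\theta_i^{(M)})^2\le1/J$, because the indicators are negatively correlated. Letting $J\to\infty$ shows that $\theta^{(M)}(B)$ converges to $\alpha_p$ in distribution.

All arguments of $\ell$ stay in a compact subinterval of $(0,1)$. Hence $\limsup U_M\le2\max_pV(p,c)$. The claim follows from Lemma 3 and $-\ln Q(x)\le x^2/2+O(1+x)$ for $x\ge0$. ∎

## 6 Tightness: the Reliability Function

**Strategy.** Attaining Proposition 3 presents two difficulties. We must show that no relabeling that moves the MAP category is harder to detect than the exchange of the two largest entries. We must also control log-odds that can be arbitrarily large. One positivity property resolves both.

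Put $u=2p-1$ and $s_a=2X_a-1$. For a nonnegative vector $\omega$ on the buckets with sum at most one, let

$$m_\omega=\Big(1-\sum_a\omega_a\Big)u+\sum_a\omega_as_a\in[-1,1].$$

The functions $s_a-u$ are orthogonal and have norm at most one, so

$$\|m_\omega-m_\eta\|\le|\omega-\eta|_2. \tag{9}$$

If $\omega$ is a positive probability vector and the $X_a$ are not all equal, then

$$F_\omega=f(m_\omega),\qquad f(m)=\ln\frac{1+m}{1-m}=\sum_{k\text{ odd}}\frac{2m^k}k.$$

For odd $L$, let $f_L$ be the partial sum through degree $L$. It is $(L+1)$-Lipschitz on $[-1,1]$.

**Lemma 4 (Rearrangement).** Let $P_1,P_2$ be odd polynomials with nonnegative coefficients. Let $\omega,\eta$ be nonnegative, nonincreasing vectors with sums at most one. Define

$$H(\zeta)=\langle P_1(m_\omega),\Pi P_2(m_\zeta)\rangle.$$

Every rearrangement $\zeta$ of $\eta$ with $\zeta_1<\eta_1$ satisfies

$$H(\zeta)\le H(\eta_2,\eta_1,\eta_3,\dots,\eta_q)\le H(\eta).$$

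The proof is in Appendix B. It also shows that, for $g$ not involving $X_a$ or $X_b$,

$$\big\|\Pi[(X_a-X_b)g]\big\|^2=\min_{c\in\mathcal I}\mathbb E\big[2p(1-p)(g-c)^2\big]. \tag{10}$$

**Proposition 4 (Matching upper bound).** Let $\theta^{(M)}$ have profile $\vartheta$, and let $\epsilon>0$. There is $C$ such that (6) implies

$$-\frac1N\ln\Delta^*(\theta^{(M)},N)\ge E^*(\vartheta)-\epsilon.$$

*Proof.* We may assume $E^*>0$. Put $\rho_*=(8\sigma_0^2E^*)^{1/2}$ and fix $0<\delta<\rho_*/6$.

*Step 1: column densities.* The function $V$ is continuous, and it is convex in $c$. Minimization over $c$ may be restricted to $\mathcal I\cap[0,D(0)]$. The minimax theorem for a continuous convex–concave function on compact convex sets (Sion, 1958) gives

$$\max_\nu\ \min_{c\in\mathcal I}\ 2\int V(p,c)\,d\nu(p)=\rho_*^2,$$

where $\nu$ ranges over distributions on $[0,1]$. By uniform continuity, some $\nu$ of the kind used in Section 4.2 makes the inner minimum at least $(\rho_*-\delta)^2$.

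*Step 2: templates.* Take $K\ge2$ with $\vartheta_K>\vartheta_{K+1}$. For a $K$-tuple $\mathbf a$, let $\eta^{\mathbf a}$ have entry $\vartheta_i$ at $a_i$ and zero elsewhere. Put $\phi_{\mathbf a}=f_L(m_{\eta^{\mathbf a}})$.

If $\mathbf a'$ is $\mathbf a$ with its first two entries exchanged, then $\phi_{\mathbf a}-\phi_{\mathbf a'}=(X_{a_1}-X_{a_2})\tilde D(\tilde\alpha)$, where

$$\tilde D(\alpha)=f_L(2\vartheta_1+2\alpha-1)-f_L(2\vartheta_2+2\alpha-1),\qquad\tilde\alpha=p\Big(1-\sum_{i=1}^K\vartheta_i\Big)+\sum_{i=3}^K\vartheta_iX_{a_i}.$$

As $L\to\infty$, $\tilde D\to D$ uniformly on $[0,r]$. Under the natural coupling, $|\tilde\alpha-\alpha_p|\le\sum_{i>K}\vartheta_i$. By (10), we can fix $L$ and then $K$ so that

$$\rho_0:=\|\Pi(\phi_{\mathbf a}-\phi_{\mathbf a'})\|\ge\rho_*-2\delta,\qquad(L+1)\sum_{i>K}\vartheta_i\le\delta.$$

If only finitely many of $\vartheta_1,\vartheta_2,\dots$ are positive, take $K$ to be their number. The value $\rho_0$ does not depend on $q$.

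*Step 3: tests.* Let $b_1\ne a_1$. All $\Pi\phi_{\mathbf a}$ have the same norm. Lemma 4, with $\omega=\eta=\eta^{\mathbf a}$ after renumbering the buckets, therefore gives

$$\|\Pi(\phi_{\mathbf a}-\phi_{\mathbf b})\|^2=2\langle\phi_{\mathbf a},\Pi(\phi_{\mathbf a}-\phi_{\mathbf b})\rangle\ge\rho_0^2.$$

Normalizing $\Pi(\phi_{\mathbf a}-\phi_{\mathbf b})$ gives a test family with $\langle\phi_{\mathbf a},v_{\mathbf{ab}}\rangle\ge\rho_0/2$.

*Step 4: verification of (7).* Take $q$ so large that $2(L+1)\gamma_q\le\delta$ and $4\gamma_q$ is smaller than every positive gap among $\vartheta_1,\dots,\vartheta_{K+1}$. For large $M$, the Euclidean distance from $\theta^{(M)}$ to $(\vartheta_i)_{i\ge1}$ is at most $\gamma_q$.

Let $\omega$ be a $\gamma_q$-image of $\theta^{(M)}$ at $\mathbf a$. The gap condition ensures that $\eta^{\mathbf a}_a>\eta^{\mathbf a}_b$ implies $\omega_a>\omega_b$. One numbering of the buckets thus sorts both vectors, and Lemma 4 gives

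$$\langle m_\omega^k,v_{\mathbf{ab}}\rangle\ge0\qquad\text{for every odd }k.$$

The series for $F_\omega$ converges wherever $v_{\mathbf{ab}}\ne0$, since a test vanishes when all $X_a$ are equal. We may therefore discard its terms of degree above $L$. Using (9),

$$\langle F_\omega,v_{\mathbf{ab}}\rangle\ge\langle f_L(m_\omega),v_{\mathbf{ab}}\rangle\ge\frac{\rho_0}2-(L+1)\Big(2\gamma_q+\sum_{i>K}\vartheta_i\Big)\ge\frac{\rho_*}2-3\delta.$$

Apply Proposition 2 with $\mu=\rho_*/2-3\delta$, taking $\delta$ small and then $q$ large. ∎

## 7 Main Theorem and Specific Codes

**Theorem 1 (Reliability over all codes and decoders).** Assume (1), and let $\theta^{(M)}$ have profile $\vartheta$.

1. **Tightness.** If $\ln M=o(N)$ and $\ln N=o(M)$, then
$$\lim_{M\to\infty}-\frac1N\ln\Delta^*(\theta^{(M)},N)=E^*(\vartheta).$$

2. **Sufficiency.** We have $E^*(\vartheta)\ge\Lambda(\vartheta)^2/(16\sigma_0^2)$. If $\vartheta_1+\vartheta_2+\vartheta_3<1$, this is positive, and $O(\log M)$ classifiers make the excess error rate vanish for every $\sigma_c$.

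3. **Necessity.** If $\sigma_c>0$, then $E^*(\vartheta)\le\Lambda(\vartheta)^2/(64\vartheta_2^6\sigma_0^2)$. This is zero when $\vartheta_1+\vartheta_2+\vartheta_3=1$. Moreover, $\Delta^*$ stays bounded away from zero whenever $\sum_{i\ge4}\theta_i^{(M)}=O(N^{-1/2})$.

*Proof.* Part 1 combines Propositions 3 and 4.

For both posteriors and profiles, $\theta_3^2\le\sum_{i\ge3}\theta_i^2\le r\theta_3$ gives

$$r(r-\theta_3)\le\Psi\le2(r-\theta_3).$$

Since $\Lambda(\theta^{(M)})\to\Lambda(\vartheta)$, part 2 follows from Corollary 1 and Proposition 3.

For part 3, the proof of (3) applies with $\alpha_p$ in place of $\theta(B)$. All values $D(\alpha_p)$ thus lie in one interval of length $\Lambda/\vartheta_2^3$. Take its midpoint as $c$ in (5). The last assertion follows from Corollary 2. ∎

The order $\log M$ is optimal, because distinct code words require $N\ge\log_2M$.

**Corollary 3 (Diffuse tail).** If $\sigma_c>0$ and $\vartheta_3=0$, then

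$$E^*(\vartheta)=\frac1{4\sigma_0^2}\sup_{0<p<1}\left(\frac{D(pr)-D(r/2)}{2+1/\sqrt{p(1-p)}}\right)^2\le\frac{\Lambda^2}{16\sigma_0^2(2\vartheta_2)^6}.$$

Letting $\vartheta_2\to1/2$ with $r>0$ shows that the constant $1/16$ in Corollary 1 is best possible.

*Proof.* Here $\alpha_p=pr$. Write $t_p=\sqrt{p(1-p)}$. Some $c$ satisfies $t_p|D(pr)-c|\le h$ for all $p$ exactly when the intervals $[D(pr)-h/t_p,\,D(pr)+h/t_p]$ intersect pairwise. The least such $h$ is

$$\sup_{p,p'}\frac{D(pr)-D(p'r)}{1/t_p+1/t_{p'}}.$$

The choice $p'=1/2$ maximizes the numerator and minimizes the denominator, which proves the equality.

Lemma 1 gives $D(pr)-D(r/2)\le2\Lambda(1/4-t_p^2)/\vartheta_2^3$. The inequality follows from $(1/4-t^2)/(2+1/t)=t(1/2-t)/2\le1/32$. ∎

### 7.1 Specific codes

Let $\sigma_c>0$ and fix a profile with $\Lambda>0$. The product decoder has a floor on every table below. By Lemma 3, every decoder has one whenever $\rho$ stays bounded.

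**1vR and 2vR.** Even on their union, the sum in (8) with $c=D(0)$ is at most $2D'(0)^2\sum_{i\ge3}\theta_i^2$, which is bounded. No decoder removes the floor.

**Hadamard.** Here $W^\top W=\frac M4(I+\mathbf 1\mathbf 1^\top)$ and $|d|^2\le\frac M2D(0)^2$. Hence $\rho^2\le2D(0)^2/\sigma_c^2$, and no decoder removes the floor.

**Constant or small weight.** Suppose $\theta_3=\dots=\theta_M$. If all columns have the same weight, then $\alpha_j$ is constant on the separating columns, and a suitable $c$ makes the sum in (8) vanish. If all weights are at most four, take $c=D(3r/(M-2))$. Columns of weight four contribute nothing, and the other $O(M^2)$ separating columns contribute $O(M^{-2})$ each. In both cases no decoder removes the floor.

**4vR with 5vR.** Proposition 1 gives $-\ln\Delta\ge(16/3+o(1))M\Lambda^2/\sigma_0^2$. For a uniform tail, five is therefore the smallest maximum column weight that permits vanishing excess error.

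**Exhaustive.** Take $n'=\lceil M/2\rceil-1$ and $n=n'-1$ in Proposition 1. Then $-\ln\Delta\ge2^{M-O(\log M)}$. On this table, changing only the decoder turns the floor into doubly exponential decay.

## 8 Discussion: Scope of the Results

*(i) The cost of cancellation.* Take $\vartheta_1=1/2$, $\vartheta_2=1/4$, $\vartheta_3=0$ and $\sigma_0=1$. Under independent noise, $p=1/2$ in (5) gives $E^*\ge0.065$. Under class-level noise, $E^*$ lies between $\Lambda^2/16>1.5\times10^{-5}$ and $(D(0)-D(r/2))^2/64<10^{-4}$. Removing the floor can thus be expensive, and Proposition 3 shows that the expense is unavoidable.

*(ii) The form of the noise.* The decoders constructed for $\sigma_c>0$ cancel $\chi$ and $z$ identically, so their guarantees also hold for adversarial offsets. They do rely on additivity in the log-odds. If the noise instead replaced $\theta_i$ by a normalized $\theta_ie^{\chi_i}$, the outputs would depend on $\theta$ only through that perturbed posterior, and further classifiers could not undo the perturbation. We have not tested the decoders on trained classifiers.

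*(iii) Tuning and constants.* The scheme of Proposition 4 is tuned to the profile, whereas that of Corollary 1 needs only a lower bound on $\Lambda$. In both, the constant $C$ is very large. Proposition 1 is explicit at finite $M$ and needs no tuning.

## 9 Conclusion

Class-level noise masks the constant part of the pairwise log-odds signal. Its variation across columns survives and suffices for exponentially reliable MAP decisions exactly when the limiting posterior has mass outside three categories. Formula (5) gives the best exponent over all tables and decoders at zero rate. It remains open to find the exponent at a fixed positive rate $\ln M/N$ under class-level noise, and to decide whether (5) can always be attained by a decoder that does not know the profile.

## Appendix A: Proof of Proposition 2 (concatenation)

Let $J=\lfloor q^{1/3}\rfloor$. Set $\gamma_q=4J^{-1/4}+4K^2/q$ if $J\ge K$, and $\gamma_q=1$ otherwise. Throughout, $C$ is sufficiently large in terms of $q$, $\nu$ and $K$.

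*Step 1: the table.* All probabilities in the law of $(p,X)$ are rational. Choose a list $(p_j,x_j)$, $1\le j\le n_0$, whose empirical distribution is exactly that law. Then $n_0\ge2^q$. The table has $T=\lfloor N/(2n_0)\rfloor$ blocks.

Block $t$ has a map $h_t:\mathcal C\to\{1,\dots,q\}$ and a set $\Gamma_t=\{g_{t1},\dots,g_{tn_0}\}$ of *marker* categories, whose only purpose is to keep the columns distinct. We assign markers cyclically, so that each category is a marker in at most $n_0T/M+1$ blocks.

For each nonconstant $x_j$, put $B_{tj}=\{i\notin\Gamma_t:x_{j,h_t(i)}=1\}$, and include the two columns

$$B_{tj}\cup\{g_{tj}\},\qquad B_{tj}\cup(\Gamma_t\setminus\{g_{tj}\}).$$

These columns are nonconstant. Within a block, columns with different $j$ are neither equal nor complementary on $\Gamma_t$. The two columns with the same $j$ differ on $\Gamma_t$ and agree elsewhere.

Choose the maps $h_t$ independently and uniformly. By Hoeffding's inequality, a given pair of categories collides in more than a fraction $q^{-1}+q^{-3}$ of the blocks with probability at most $e^{-2T/q^6}\le M^{-2}$. Some pair does so with probability below $1/2$.

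Outside their markers, two columns from different blocks agree at each category independently, with probability in $[1/q,1-1/q]$. Some two are therefore equal or complementary with probability at most $N^2e^{-(M-2n_0)/q}<1/4$.

Fix maps for which neither event occurs. Any two categories are non-markers in different buckets of some block, so the rows are distinct. The collision bound also gives, for every nonnegative $x\in\mathbb R^M$,

$$\frac1T\sum_t\sum_ax(h_t^{-1}(a))^2\le|x|_2^2+(q^{-1}+q^{-3})|x|_1^2. \tag{11}$$

*Step 2: most blocks represent the posterior.* Fix any posterior and number the categories in its decreasing order. Put $R=2n_0q^3$. Call block $t$ *good* if the following four conditions hold.

(a) The map $h_t$ is injective on $\{1,\dots,J\}$. This fails in a fraction at most $J^2/q$ of the blocks.

(b) We have $\sum_a\theta(h_t^{-1}(a)\setminus\{1,\dots,J\})^2\le J^{-1/2}$. By (11), the average of the left side is at most $3/J$. The failing fraction is at most $3J^{-1/2}$.

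(c) Each bucket contains at least $R/(2q)$ of the categories $1,\dots,R$. By (11), the sum of squared deviations of these counts from $R/q$ has average at most $R+R^2q^{-3}\le2R^2q^{-3}$. The failing fraction is at most $8/q$.

(d) No marker lies in $\{1,\dots,R\}$. The failing fraction is at most $R(n_0/M+1/T)\le1/q$.

Since $\gamma<1/2$ forces $J>8^4$, the total failing fraction is at most $13J^{-1/2}\le4J^{-1/4}$.

For a good block define

$$\omega^t_a=\frac{\theta(h_t^{-1}(a)\setminus\Gamma_t)}{1-\theta(\Gamma_t)}.$$

By (c) and (d), every bucket $a$ satisfies

$$\theta(\Gamma_t)\le n_0\theta_R\le q^{-2}\,\theta(h_t^{-1}(a)\setminus\Gamma_t).$$

The markers thus multiply the mass on either side of a column by a factor in $[1,1+q^{-2}]$. Both noiseless log-odds for index $j$ are therefore within $q^{-2}$ of $F_{\omega^t}(x_j)$.

The vector $\omega^t$ is within $2q^{-2}$ of $(\theta(h_t^{-1}(a)))_a$. Enumerate the buckets beginning with $h_t(1),\dots,h_t(J)$. By (b) and $\sum_{i>J}\theta_i^2\le1/J$, the distance from $\omega^t$ to $\theta$ is at most

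$$2q^{-2}+J^{-1/4}+J^{-1/2}\le\gamma.$$

Hence $\omega^t$ is a $\gamma$-image of $\theta$ at $(h_t(1),\dots,h_t(K))$.

*Step 3: the decoder.* Let $Y_{tj}$ be the mean of the two outputs for $(t,j)$, and set $Y_{tj}=0$ for constant $x_j$. For $K$-tuples of categories $\mathbf i,\mathbf k$ with $i_1\ne k_1$, consider

$$\frac1{n_0}\sum_jY_{tj}\,v_{h_t(\mathbf i)h_t(\mathbf k)}(p_j,x_j). \tag{12}$$

Let $U_t(\mathbf i,\mathbf k)$ be (12) clipped to $[-\mu',\mu']$, where $\mu'=\mu-\gamma$. Set it to zero if collisions leave the test undefined.

Say that $\mathbf i$ *beats* $\mathbf k$ if $\sum_tU_t(\mathbf i,\mathbf k)>0$. The decoder outputs $i_1$ if $\mathbf i$ beats every tuple with a different first entry. By antisymmetry, all such tuples share their first entry. If none exists, the output is arbitrary.

*Step 4: the error probability.* Every test vanishes at constant $x$ and is orthogonal to every permutation-invariant function, including the constants. For nonconstant $x_j$, the shared noise in $Y_{tj}$ is

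$$\sum_ax_{ja}\,\chi(h_t^{-1}(a)\setminus\Gamma_t)+\tfrac12\chi(\Gamma_t)+z.$$

This is affine in $x_j$, and constant if $\sigma_c=0$. It therefore contributes nothing to (12).

Take $\mathbf i=(1,\dots,K)$ and fix $\mathbf k$ with $k_1\ne1$. Two distinct categories occurring in these tuples collide in a fraction at most $4K^2/q$ of the blocks. Thus the set $\mathcal T$ of good blocks without such a collision has size at least $(1-\gamma)T$.

For $t\in\mathcal T$, Step 2 and (7) show that (12) is at least $\mu'-Z_t$, where the $Z_t$ are independent $\mathcal N(0,\sigma_0^2/(2n_0))$ variables. Hence $U_t\ge\mu'-\max(Z_t,0)$ on $\mathcal T$, and $U_t\ge-\mu'$ elsewhere.

If $\mathbf i$ fails to beat $\mathbf k$, some $S\subseteq\mathcal T$ must satisfy $\sum_{t\in S}Z_t\ge(1-2\gamma)\mu'T$. The Chernoff bound and a union over $S$ and $\mathbf k$ give

$$\Delta(\theta)\le M^K2^T\exp\left(-\frac{(1-2\gamma)^2\mu'^2n_0T}{\sigma_0^2}\right).$$

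For large $C$ we have $2n_0T\ge(1-2\gamma)N$ and $(K\ln M+T\ln2)/N\le K/C+2^{-q}\le\gamma$. This proves the proposition. ∎

**Remark 1 (Columns of weight at most $M/2$).** To meet this convention, take $q$ odd. In Step 1, require also that every bucket size be within $M/(4q^2)$ of $M/q$. This fails with probability at most $2qTe^{-M/(8q^4)}<1/4$.

A column $A$ then has weight above $M/2$ exactly when $\sum_ax_{ja}>q/2$. Replace each such column by its complement, and use

$$-y(A^c)=\ell(\theta(A))+\chi(A)+z-(\chi(\mathcal C)+2z)-\xi$$

in place of $y(A)$. The additional term is a multiple of the permutation-invariant function $\mathbf 1\{\sum_ax_a>q/2\}$, so every test cancels it.

## Appendix B: Proof of Lemma 4 (rearrangement)

*Step 1: the projection.* Fix buckets $a\ne b$, and let $\tau$ exchange them. Let $\tilde{\mathbb E}$ denote expectation after $\nu$ is reweighted in proportion to $p(1-p)$.

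Suppose $g$ does not involve $X_a$ or $X_b$. The function $(X_a-X_b)(g-c)$ changes sign under $\tau$. It is therefore orthogonal to $1$, to $X_a+X_b$, and to every other $X_l$. For $c=\tilde{\mathbb E}g$ it is also orthogonal to $X_a-X_b$. Thus, when $\sigma_c>0$,

$$\Pi[(X_a-X_b)g]=(X_a-X_b)(g-\tilde{\mathbb E}g).$$

Since $\mathbb E[(X_a-X_b)^2\mid p]=2p(1-p)$, this proves (10). The case $\sigma_c=0$ is immediate.

For two such functions, $\langle(X_a-X_b)g_1,\Pi[(X_a-X_b)g_2]\rangle$ is a positive multiple of

$$\begin{cases}\tilde{\mathbb E}[g_1g_2]-\tilde{\mathbb E}g_1\,\tilde{\mathbb E}g_2,&\sigma_c>0,\\ \tilde{\mathbb E}[g_1g_2],&\sigma_c=0.\end{cases} \tag{13}$$

*Step 2: a correlation inequality.* Write $s_I=\prod_{l\in I}s_l$. Consider monomials $u^ks_I$ and $u^{k'}s_{I'}$ whose degrees $e=k+|I|$ and $e'=k'+|I'|$ are even. Given $p$, the $s_l$ are independent signs with mean $u$. Therefore

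$$\tilde{\mathbb E}\big[u^ks_I\,u^{k'}s_{I'}\big]=\tilde{\mathbb E}\,u^{e+e'-2|I\cap I'|}\ge\tilde{\mathbb E}\,u^{e+e'}\ge\tilde{\mathbb E}u^e\ \tilde{\mathbb E}u^{e'}\ge0.$$

The first inequality uses $|u|\le1$. The second holds because $u^e$ and $u^{e'}$ are both nondecreasing in $|u|$.

The last product is the product of the means of the two monomials. Hence (13) is nonnegative whenever $g_1$ and $g_2$ are nonnegative combinations of monomials of even degree.

*Step 3: one transposition.* If $X_a=X_b$, then $m_\omega=m_{\tau\omega}$. Otherwise,

$$m_\omega=m'+(X_a-X_b)\delta,\qquad m_{\tau\omega}=m'-(X_a-X_b)\delta.$$

Here $\delta=\omega_a-\omega_b$, and $m'$ is a nonnegative combination of $u$ and the $s_l$ with $l\ne a,b$. For odd $k$,

$$(m'+\delta)^k-(m'-\delta)^k=2\delta\sum_{i\text{ odd}}\binom ki\delta^{i-1}(m')^{k-i}.$$

Both $i-1$ and $k-i$ are even, and the reduction $s_l^2=1$ preserves the parity of the degree. Consequently

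$$P_1(m_\omega)-P_1(m_{\tau\omega})=(\omega_a-\omega_b)(X_a-X_b)g_1,$$

where $g_1$ is as in Step 2 and does not involve $X_a$ or $X_b$. The same holds for $P_2$ and any rearrangement $\zeta$ of $\eta$, with some $g_2$.

Since $\tau$ preserves the inner product and commutes with $\Pi$,

$$H(\zeta)-H(\tau\zeta)=\tfrac12(\omega_a-\omega_b)(\zeta_a-\zeta_b)\,\big\langle(X_a-X_b)g_1,\Pi[(X_a-X_b)g_2]\big\rangle.$$

The inner product is nonnegative by Steps 1 and 2. As $\omega$ is nonincreasing, exchanging two entries with $a<b$ and $\zeta_a<\zeta_b$ cannot decrease $H$.

*Step 4: sorting.* If $\zeta_1<\eta_1$, then $\zeta_1\le\eta_2$. When the latter inequality is strict, exchange the first entry with one equal to $\eta_2$. Then sort positions $2,\dots,q$ by exchanges of the kind in Step 3. This reaches $(\eta_2,\eta_1,\eta_3,\dots,\eta_q)$ without decreasing $H$. One further exchange of the same kind reaches $\eta$. ∎
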